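# On false maxima of the likelihood in Gaussian recursive regressions without direct confounding

Claude

*Autonomous unpublished manuscript*

**Summary**

We consider Gaussian recursive regressions with correlated residuals and no direct confounding, also known as bow-free path models. A false maximum is a nondegenerate local maximum of the likelihood, at a point with nonsingular information matrix, that is not global. We determine all graphs for which some positive definite sample covariance matrix produces one.

A node deletion test separates two cases. If the graph passes, there are no false maxima, and the maximum likelihood estimate is almost surely given by least squares followed by the corrections of Wermuth and Cox. If it fails, false maxima occur on a nonempty open set of samples.

We also study a correctly specified sequential trial with $k$ phases and null treatment effects. For each sample size of at least $2k$, its likelihood has at least $2^{k-1}$ local maxima with probability tending to one as the random part of the treatment allocation shrinks.

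*Key words:* Bow-free graphs, indirect confounding, maximum likelihood, multimodality, parameter equivalence, seemingly unrelated regressions, sequential trials, triangular systems

## 1 Introduction

When background variables are omitted from a linear stepwise generating process, the remaining equations have correlated residuals. In their graph, arrows stand for generating dependencies and dashed lines for residual correlations. Wermuth and Cox showed that least squares coefficients may be distorted even if no pair of nodes carries both types of edge. They derived corrections for this indirect confounding, and noted that the corrections carry over to maximum likelihood estimates for one equation, given the covariance matrix of the preceding variables.

For a whole system that matrix must be estimated too, and iterative fitting is usually needed. The method of Drton, Eichler and Richardson (2009) increases the likelihood at every step, but need not reach the global maximum. Drton and Richardson (2004) found several modes already for two seemingly unrelated regressions. We ask for which graphs such a failure is possible, and answer the question for all acyclic graphs without double edges.

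Two nodes are *coupled* if an edge joins them. A node is *childless* if no arrow starts from it. A *district* $D$ is a connected component of the graph of dashed lines, and $F(D)$ consists of $D$ and all parents of nodes in $D$.

**Graphical criterion.** *Deciding whether false maxima can occur.* A node in a district $D$ is *removable* if it is childless and coupled to every other node of $F(D)$. A graph is *reducible* if it can be emptied by deleting removable nodes one at a time, with districts and parents recomputed after each deletion.

The test takes polynomial time, since the choice among removable nodes turns out not to matter. With nodes numbered in order of deletion, it requires that no uncoupled pair $i<j$ be connected by a path

$$i\,\text{- - -}\circ\text{- - -}\cdots\circ\text{- - -}\,j\qquad\text{or}\qquad i\,\text{- - -}\circ\text{- - -}\cdots\circ\leftarrow j$$

whose inner nodes are larger than $i$. These are the two shapes of path that produce indirect confounding, applied here to missing edges.

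**Theorem 1.** *For a Gaussian recursive regression model whose graph is acyclic and has no double edges, the following are equivalent.*

1. *The graph is reducible.*
2. *The closure of the model is the model of a triangular system with uncorrelated residuals, in some ordering of the same variables.*
3. *For every positive definite sample covariance matrix, every solution of the likelihood equations with nonsingular information matrix is a global maximum.*
4. *No positive definite sample covariance matrix gives a false maximum.*

*When these hold, the maximum likelihood estimate is obtained for almost every sample by least squares and the corrections (4) below. When they fail, false maxima occur on a nonempty open set of sample covariance matrices.*

The main step is that a single false maximum can be constructed in every graph that is not reducible. An example on a small subgraph does not by itself give one, because a local maximum may become a saddle point when further variables enter.

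Section 2 collects notation and earlier results. Section 3 proves Theorem 1. Section 4 treats special models and sequential trials, and Section 5 discusses related work. An appendix gives a numerical example in which the least squares fit itself is a false maximum.

## 2 Notation and earlier results

### 2.1 The model and its likelihood

Let $G$ have nodes $1,\dots,d$, with arrows pointing from larger to smaller nodes and at most one edge per pair. The model for a mean-zero Gaussian vector $Y$ is

$$HY=\eta,\qquad \operatorname{cov}(\eta)=\kappa,\qquad \Sigma=H^{-1}\kappa H^{-T},\qquad K=\Sigma^{-1}. \tag{1}$$

Here $H$ is unit upper-triangular, with $H_{ij}$ free if $i\leftarrow j$ and all other off-diagonal entries zero. The matrix $\kappa$ is positive definite, with off-diagonal entries only at dashed lines.

We write $\theta=(H,\kappa)$, $M$ for the set of all matrices $\Sigma(\theta)$, and $\bar M$ for its closure among positive definite matrices. Both sets are unchanged when variables are multiplied by nonzero constants.

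For a sample covariance matrix $S$, maximizing the likelihood means minimizing

$$\ell_S=-\log\det K+\operatorname{tr}(KS). \tag{2}$$

We regard $\ell_S$ as a function of $\theta$ or of $K$ as convenient, and allow any symmetric $S$ in (2).

A point $\theta$ is *regular* if the derivative of $\theta\mapsto\Sigma$ is injective there, that is, if the information matrix is nonsingular. It is a *false maximum* for a positive definite $S$ if it is regular and stationary, the Hessian of $\ell_S$ is positive definite there, and $\ell_S(\theta)>\inf\ell_S$. By the implicit function theorem, the set of $S$ having a false maximum is open.

An edge has a *head* at its endpoint $c$ if it is a dashed line or an arrow pointing to $c$. Let $C(i,j)$ be the set of nodes $c$ joined to both $i$ and $j$ by edges with heads at $c$. With $e_i$ the $i$th unit vector, put $N^{ij}=e_ie_j^T+e_je_i^T$.

### 2.2 The corrections

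Fix a node $i$ and let $r=\{i+1,\dots,d\}$. Let $p$ be its set of parents and $s$ the set of nodes in $r$ joined to it by dashed lines. These two sets are disjoint. The regression of $Y_i$ on $Y_r$ has coefficient row and residual variance

$$\Pi=-H_{ir}+\kappa_{ir}Q,\qquad \tau=\kappa_{ii}-\kappa_{ir}\kappa_{rr}^{-1}\kappa_{ri},\qquad\text{where } Q=\kappa_{rr}^{-1}H_{rr}. \tag{3}$$

If $Q_{ss}$ is invertible, then

$$\kappa_{is}=\Pi_sQ_{ss}^{-1},\qquad H_{ip}=\kappa_{is}Q_{sp}-\Pi_p,\qquad \kappa_{ii}=\tau+\kappa_{ir}\kappa_{rr}^{-1}\kappa_{ri}. \tag{4}$$

These are equations (12) and (13) of Wermuth and Cox, with all preceding variables in place of the ancestors; see also Brito and Pearl (2002).

Used for $i=d,\dots,1$, they define a rational map $\Psi$ from covariance matrices to pairs $(H,\kappa)$ with the required zeros. It satisfies $\Psi\{\Sigma(\theta)\}=\theta$ whenever all the $Q_{ss}$ are invertible. At $\kappa=I$ each $Q_{ss}$ is unit triangular. Hence $\Psi$ inverts the parametrization near every point $(H,I)$, and such points are regular.

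Any childless node may be numbered first. For $i=1$,

$$\ell_S(\theta)=\ell_{S_{rr}}(H_{rr},\kappa_{rr})+\log\tau+\tau^{-1}(1,-\Pi)S(1,-\Pi)^T. \tag{5}$$

By (3), we stay within $M$ if we keep $\Sigma_{rr}$, multiply $\Pi$ by any constant, and replace $\tau$ by any positive number. By continuity the same holds for $\bar M$.

### 2.3 An expansion at uncorrelated residuals

Let $\theta_0=(H_0,I)$ and $H_0SH_0^T=I+N$. For a nearby point write $H=H_0-B$ and $\kappa=I+W$, and set

$$A=BH_0^{-1},\qquad Z=W+A,\qquad J=W+A+A^T.$$

Then

$$\ell_S=\log\det(I+W)+\operatorname{tr}\{(I+W)^{-1}(I-A)(I+N)(I-A)^T\}.$$

Since $A$ is strictly triangular, $\operatorname{tr}A=\operatorname{tr}A^2=0$. Up to terms of third order,

$$\ell_S(\theta)-\ell_S(\theta_0)=-\operatorname{tr}(NJ)+q_N,\qquad q_N=\tfrac12\operatorname{tr}(J^2)+\operatorname{tr}(ZNZ^T). \tag{6}$$

The first-order change in $K$ is $-H_0^TJH_0$. As $\theta_0$ is regular, $q_0$ is positive definite.

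Let $\xi_{ij}=\xi_{ji}$ denote the entry of $B$ or $W$ belonging to the edge between $i$ and $j$. If $H_0=I$ and $N$ has nonzero entries only at uncoupled pairs, then $\theta_0$ is stationary and

$$q_N=\tfrac12\sum_iW_{ii}^2+\sum_{\text{edges }ij}\xi_{ij}^2+2\sum_{i<j}N_{ij}\sum_{c\in C(i,j)}\xi_{ci}\xi_{cj}. \tag{7}$$

## 3 False maxima in the absence of direct confounding

### 3.1 Reducible graphs

Number the nodes of a reducible graph in order of deletion. Let $M^*$ be the triangular system in which each $Y_i$ is regressed on the variables in $p\cup s$.

Let $D$ be the district of $i$ in the subgraph on $\{i\}\cup r$. The row $\kappa_{ir}\kappa_{rr}^{-1}$ vanishes outside $D$, so $\Pi$ in (3) vanishes outside $F(D)$. Removability gives $F(D)\setminus\{i\}=p\cup s$. Thus $M\subseteq M^*$.

Conversely, take $\Sigma\in M^*$ at which all steps (4) are defined. Suppose $(H_{rr},\kappa_{rr})$ reproduces $\Sigma_{rr}$. Then (4) reproduces $\tau$ and the entries of $\Pi$ in $p\cup s$, and the other entries are zero on both sides of (3). By induction, $\Sigma\in M$.

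The determinants that must not vanish are rational functions of the parameters of $M^*$ and are nonzero at $\Sigma=I$. Hence $M$ is dense in the closed set $M^*$, and statement 1 implies statement 2. The least squares fit in $M^*$ is rational in $S$ and equals $I$ at $S=I$. So (4) applies to it for almost every $S$ and gives the maximum likelihood estimate.

Now assume statement 2. The semialgebraic set $M$ has the dimension of the parameter space, and so has its closure. Near a regular point, $\theta$ is therefore a coordinate system for the triangular model. The likelihood of that model has just one stationary point, its global maximum. This gives statement 3, which implies statement 4.

It remains to derive statement 1 from statement 4. Call a graph *safe* if it satisfies statement 4.

### 3.2 Two properties of safe graphs

**Lemma 1.** *Deleting a childless node from a safe graph leaves a safe graph. Hence any set of nodes, together with its ancestors, induces a safe graph.*

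*Proof.* Let node 1 be childless, and let $\theta'$ be a false maximum of the remaining graph for a sample $S'$.

Stationarity means that $S'-\Sigma(\theta')$ is orthogonal to the partial derivatives of $K$, and these are linearly independent. Every point near $\theta'$ is therefore stationary for some sample near $S'$, and is again a false maximum. Since $\det Q_{ss}$ for node 1 is a nonzero rational function of $\theta'$, we may assume that it does not vanish.

Take $S=\operatorname{diag}(1,S')$. By (5),

$$\ell_S=\ell_{S'}+\log\tau+(1+\Pi S'\Pi^T)/\tau .$$

At $\theta'$, the map from $(H_{1p},\kappa_{1s})$ to $\Pi$ is linear and injective. Extending $\theta'$ by $\Pi=0$ and $\tau=1$ thus gives a regular stationary point with positive definite Hessian. Extending a better point in the same way shows that it is a false maximum.

The last assertion follows by repeated deletion. ∎

**Lemma 2.** *Let $G$ be safe and $i,j$ uncoupled. If $(Y_i,Y_j)$ is independent of all other variables under some $\Sigma\in\bar M$, then $\Sigma_{ij}=0$.*

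*Proof.* Pass to the subgraph of $i$, $j$ and their ancestors. One of the two, say $i$, is childless there. Let $r$ be the set of the other nodes.

If $\Sigma_{ij}\ne0$, the regression row of $Y_i$ is a nonzero multiple of $e_j^T$. By Section 2.2, for $0<\rho<1$ the set $\bar M$ contains the matrix with the same $\Sigma_{rr}$ and with $\Pi=\rho e_j^T$, $\tau=1-\rho^2$. For $S=I+\rho N^{ij}$, its value of $\ell_S$ is $\log(1-\rho^2)$ plus a constant.

By (7), the point $(I,I)$ is stationary with positive definite Hessian for every such $\rho$, and its value does not depend on $\rho$. For $\rho$ near one it is a false maximum. ∎

We next exclude three configurations from safe graphs.

**(A)** Two uncoupled pairs $(a,c)$ and $(b,e)$ with $b\in C(a,c)$ and $c\in C(b,e)$.

**(B)** An uncoupled pair $(i,j)$ and a node of $C(i,j)$ that is an ancestor of $i$ or of $j$.

**(C)** A district $D$ and disjoint nonempty sets $U,T\subseteq F(D)$, with no edge between them, such that no node receives a head from every node of $U\cup T$.

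### 3.3 Nearly singular samples

**Lemma 3.** *A graph containing (C) has false maxima, and the excess of $\ell_S$ over its infimum at such a point can be arbitrarily large.*

*Proof.* Take unit vectors $u,t$ with supports exactly $U,T$. Put $N=ut^T+tu^T$ and $S_0=I+N$. This matrix is positive semidefinite with null vector $u-t$, and $(I,I)$ is stationary for it.

Let $z_c$ be row $c$ of $Z$. The last term of $q_N$ in (6) is $2\sum_c(z_cu)(z_ct)$. Nodes $c\in U\cup T$ contribute zero. Each other node $c$ contributes a form in its own edges to $U\cup T$. At least one node of $U\cup T$ sends no head to $c$, so the Cauchy–Schwarz inequality gives

$$2|(z_cu)(z_ct)|\le\gamma\sum_{j\in U\cup T}Z_{cj}^2$$

with a constant $\gamma<1$. Hence $q_N$ is positive definite. For every $S$ near $S_0$ there is therefore a regular nondegenerate local minimum of $\ell_S$ with value near $d$.

We now produce much smaller values. Let $\kappa_0$ be block-diagonal, equal on $D$ to the Laplacian matrix of the dashed lines, and equal to the identity elsewhere. Its null space is spanned by the indicator vector $1_D$. Let all free entries of $H$ equal one, and take $\kappa=\kappa_0+\epsilon I$. As $\epsilon\downarrow0$,

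$$K=\frac{ww^T}{\epsilon|D|}+O(1),\qquad -\log\det K=\log\epsilon+O(1), \tag{8}$$

where $w=H^T1_D$ has support $F(D)$. By rescaling variables, (8) can be achieved for any $w$ with this support.

Choose such a $w$ near $u-t$, and let $P$ be the orthogonal projection onto $w^\perp$. For small $\epsilon$, the matrix $S=PS_0P+\epsilon I$ is positive definite and near $S_0$. At the point (8), $\ell_S=\log\epsilon+O(1)$, which tends to $-\infty$. ∎

### 3.4 Samples with a sign symmetry

For (A) and (B), we move the sample away from the model until the Hessian first becomes singular.

Let $\theta_0=(H_0,I)$, with covariance matrix $\Sigma_0$. Take one or more disjoint uncoupled pairs whose rows and columns in $H_0$ are those of the identity matrix. Let $N$ be the sum of $N^{ij}$ over these pairs, and put

$$S_t=\Sigma_0+tN,\qquad 0\le t<1.$$

Then $H_0S_tH_0^T=I+tN$ is positive definite. Also $J_{ij}=0$ for each chosen pair, so $\theta_0$ is stationary for every $S_t$.

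**Lemma 4.** *Suppose that, for some $t_*\in(0,1)$, the form $q_{t_*N}$ is positive semidefinite with a one-dimensional null space. Suppose also that one of the chosen pairs contains a childless node $v$, and that $Je_v\ne0$ in the null direction. Then $G$ is not safe.*

*Proof.* Assume that $G$ is safe, and write $S_*=S_{t_*}$. For $t<t_*$, the form $q_{tN}$ is a convex combination of $q_0$ and $q_{t_*N}$ with positive weight on $q_0$, so it is positive definite. Thus $\theta_0$ minimizes $\ell_{S_t}$ globally. By continuity it also minimizes $\ell_{S_*}$.

Take linear coordinates $(u,\zeta)$ centred at $\theta_0$, with the $u$-axis in the null direction. Near $(0,S_*)$, solve $\partial\ell_S/\partial\zeta=0$ for $\zeta$ as an analytic function of $(u,S)$. Call the resulting point $\theta(u,S)$ and its value $g(u,S)$. The curve $\theta(u,S_*)$ is tangent to the null direction at $u=0$.

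A nondegenerate local minimum of $g(\cdot,S)$ gives a regular nondegenerate local minimum of $\ell_S$. By safety,

$$\text{every nondegenerate local minimum of } g(\cdot,S) \text{ is a least value of } g(\cdot,S). \tag{9}$$

Let $K(u)$ be the concentration matrix at $\theta(u,S_*)$. The derivative of $g$ with respect to $S$ at $S_*$, in a direction $R$, is

$$h_R(u)=\operatorname{tr}\{RK(u)\}.$$

*Step 1: $g(u,S_*)$ is constant.* Otherwise its first nonconstant Taylor term is $cu^m$, with $c>0$ and $m\ge4$ even, because $u=0$ is a degenerate minimum. From

$$t_*h_N(u)=g(u,S_*)-\ell_{\Sigma_0}\{\theta(u,S_*)\}$$

we get $h_N'(0)=0$ and $h_N''(0)=-2c'$ with $c'>0$. Since $K'(0)\ne0$, we can choose $R$ with $h_R'(0)=1$.

Put $S=S_*+\epsilon^{m-2}N+b\epsilon^{m-1}R$. Taylor expansion gives

$$\epsilon^{-m}\{g(\epsilon x,S)-g(0,S)\}\longrightarrow cx^m-c'x^2+bx,$$

with all derivatives, on bounded intervals. For small $b\ne0$, the limit has two nondegenerate local minima with different values. This contradicts (9).

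*Step 2: the arc $K(u)$ lies in an affine plane.* Otherwise there are three linearly independent analytic functions $h_R'$. Their Wronskian is nonzero at some small $u_0$, so the first three derivatives of $h_R$ at $u_0$ can be prescribed.

Choose $R_1$ giving $(0,0,1)$ and $R_2$ giving $(0,1,0)$. Let $R=R_1+\delta R_2$ with $\delta>0$ small. Then $h_R$ has a nondegenerate local minimum at $u_0$ that is not its least value. By Step 1,

$$\epsilon^{-1}\{g(u,S_*+\epsilon R)-g(0,S_*)\}\longrightarrow h_R(u),$$

with all derivatives. This again contradicts (9).

*Step 3: the arc extends to an ellipse of minima.* Every point of the arc is a global minimum, hence stationary. Differentiating with respect to a common factor of $\kappa$, and with respect to $\kappa_{vv}$, gives

$$\operatorname{tr}(KS_*)=d,\qquad y^TS_*y=y_v,\qquad\text{where } y=Ke_v.$$

The second equation uses that $v$ is childless, so that $\kappa_{vv}$ affects only $\Sigma_{vv}$. It places $y$ on an ellipsoid.

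By assumption $y$ is not constant along the arc, and an ellipsoid contains no line segment. The linear map $K\mapsto Ke_v$ is therefore injective on the plane of Step 2, and the arc lies on an ellipse $\mathcal E$.

Both $\operatorname{tr}(KS_*)$ and $\det K$ are constant on the arc, and by analyticity on all of $\mathcal E$. So $\mathcal E$ consists of positive definite matrices, all with the same value of $\ell_{S_*}$.

The rational identity $\Sigma\{\Psi(K^{-1})\}=K^{-1}$ holds near $K(0)$ on the arc. It then holds at all but finitely many points of $\mathcal E$. At these points the resulting $\kappa=HK^{-1}H^T$ is positive definite. Hence $K^{-1}\in\bar M$ for every $K\in\mathcal E$.

*Step 4: the opposite point.* Let $K_1$ be the point of $\mathcal E$ opposite to $K_0=K(0)$. Reverse the signs of both variables in one chosen pair. This fixes $S_*$ and $\theta_0$, and permutes the stationary points near $\theta_0$, all of which lie on the arc. It therefore maps $\mathcal E$ onto itself. Being linear, it fixes the centre as well as $K_0$, and so it fixes $K_1$.

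Thus each chosen pair is independent of all other variables under $K_1$. Lemma 2 gives $\operatorname{tr}(NK_1)=0$. Consequently

$$\ell_{\Sigma_0}(K_1)=\ell_{S_*}(K_1)=\ell_{S_*}(K_0)=\ell_{\Sigma_0}(K_0).$$

But $K_0=\Sigma_0^{-1}$ is the unique minimizer of $\ell_{\Sigma_0}$ among all positive definite matrices. This is a contradiction. ∎

**Lemma 5.** *A safe graph contains neither (A) nor (B).*

*Proof.* Suppose (A) occurs. By Lemma 1 we may keep only its four nodes and their ancestors, so that one of the four is childless. Take $H_0=I$ and $N=N^{ac}+N^{be}$.

By (7), the part of $q_{tN}$ in the edge variables is $\xi^T(I+tL)\xi$. Here $L$ is the adjacency matrix of an auxiliary graph whose vertices are the edges of $G$. One of its components contains the path

$$\xi_{ab}-\xi_{bc}-\xi_{ce}.$$

The only possible further vertex of this component is $\xi_{ae}$, joined to one or both ends. The component is thus a path on three or four vertices, or a four-cycle. Every other component has at most two vertices.

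By the Perron–Frobenius theorem for bipartite graphs, the least eigenvalue $-\lambda$ of $L$ is simple, $\lambda\ge\sqrt2$, and the eigenvector has no zero on this component. Lemma 4 applies with $t_*=1/\lambda$.

Suppose next that (B) occurs. Keep only $i$, $j$ and their ancestors, so that $i$ or $j$ is childless. Take a shortest direction-preserving path from $C(i,j)$ to $\{i,j\}$, say

$$c=c_0\to c_1\to\cdots\to c_m\to i.$$

As there are no double edges, $m\ge1$. By minimality, $P=\{c_0,\dots,c_m\}$ contains neither $i$ nor $j$, and meets $C(i,j)$ only in $c$.

Let $H_0$ have entries $-1$ at the $m$ arrows from $c_0$ to $c_m$, and no other off-diagonal entries. Row $g$ of $H_0^{-1}$, written as a vector $y_g$, is $e_g$ for $g\notin P$, while

$$y_{c_l}=e_{c_0}+\cdots+e_{c_l}.$$

Take $N=N^{ij}$. The last term of $q_{tN}$ in (6) is $2t\sum_{g\in C(i,j)}\xi_{gi}\xi_{gj}$. The off-diagonal part of column $i$ of $J$ is

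$$\sum_{g:\ \text{edge } gi \text{ has a head at } g}\xi_{gi}e_g+\sum_{g:\ g\to i}\xi_{gi}y_g, \tag{10}$$

and likewise for $j$. The vectors in (10) are linearly independent, by triangularity. Edge variables at $i$ or $j$ enter $J$ only in those rows and columns.

Hence $q_{tN}$ splits into forms in disjoint sets of variables. All of them are positive definite for $t<1$, except possibly the form for the edges between $\{i,j\}$ and $P$. That form is

$$\|x_i\|^2+\|x_j\|^2+2t\,\xi_{ci}\xi_{cj},$$

where $x_i$ is the part of (10) with $g\in P$, and similarly for $x_j$.

Let $\delta_i$ be the distance from $e_c$ to the span of the other vectors occurring in $x_i$, and define $\delta_j$ in the same way. Both lie in $(0,1]$. Moreover $\delta_i<1$, because $y_{c_m}$ occurs in $x_i$ and is not orthogonal to $e_c$. Minimizing over all variables other than $\xi_{ci},\xi_{cj}$ leaves

$$\delta_i^2\xi_{ci}^2+\delta_j^2\xi_{cj}^2+2t\,\xi_{ci}\xi_{cj}.$$

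At $t_*=\delta_i\delta_j<1$, the full form is therefore positive semidefinite with a one-dimensional null space. Both $x_i$ and $x_j$ are nonzero in the null direction, so Lemma 4 applies. ∎

### 3.5 Finding a removable node

**Lemma 6.** *A nonempty graph containing none of (A), (B) and (C) has a removable node.*

*Proof.* Suppose it has none. For a childless node $v$ in a district $D$, let $T(v)$ be the set of nodes of $F(D)\setminus\{v\}$ not coupled to $v$. Each such set is nonempty. Every edge at a childless node has a head there.

We show first that every district $D$ with a childless node contains a node $c(D)$ with two properties:

- it is coupled to all other nodes of $F(D)$;
- it is neither childless nor an ancestor of a childless node of $D$.

Choose a childless $v\in D$ with $|T(v)|$ least. Let $v'\in D$ be childless and coupled to $v$, necessarily by a dashed line. Then $T(v)\subseteq T(v')$. Otherwise there would be nodes $e\in T(v)\setminus T(v')$ and, by minimality, $a\in T(v')\setminus T(v)$. The pairs $(a,v')$ and $(v,e)$ would form (A).

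Let $U$ consist of $v$ and all such $v'$, and put $T=T(v)$. These sets are disjoint, have no edge between them, and together contain all childless nodes of $D$. Since (C) is absent, some node $c$, necessarily outside $U\cup T$, receives a head from every node of $U\cup T$. Its edge to $v$ is dashed, so $c\in D$. Since (B) is absent, $c$ is not an ancestor of any node of $U\cup T$. This gives the second property.

For the first, $c$ is coupled to $v$ and to all of $T$. Any remaining node $a\ne c$ of $F(D)$ is coupled to $v$. If it were not coupled to $c$, the pairs $(a,c)$ and $(v,e)$ would form (A) for any $e\in T$. So we may set $c(D)=c$.

Now follow arrows from $c(D)$ to a childless node $v^*$. It lies in a different district $D^*$. Let $g$ be the last node of this path outside $D^*$. Then $g\in F(D^*)$, so $g$ is coupled to $c(D^*)$.

This edge is not dashed, because $g\notin D^*$. It does not point to $g$, because $c(D^*)$ is not an ancestor of $v^*$. Hence $g\to c(D^*)$, and $c(D)$ is a proper ancestor of $c(D^*)$. Repeating this step produces a directed cycle, which is impossible. ∎

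By Lemmas 3, 5 and 6, every nonempty safe graph has a removable node. By Lemma 1, deleting any such node leaves a safe graph. A safe graph is therefore reducible, whichever removable node is chosen at each step. This completes the proof of Theorem 1. ∎

## 4 Illustrations

### 4.1 Some familiar models

*Illustration 1.* Consider seemingly unrelated regressions with unrestricted residual covariance matrix, and represent the regressors by a complete directed graph. A response is removable exactly when its regressors include those of all other remaining responses. The likelihood is thus free of false maxima for all samples if and only if the sets of regressors are nested.

*Illustration 2.* In a graph with only dashed lines, a chordless path or cycle on four nodes gives (A). If there is none, every connected induced subgraph has a node coupled to all its other nodes (Wolk, 1965), and the graph is reducible. A covariance graph model therefore admits false maxima if and only if it contains one of these two induced subgraphs.

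*Illustration 3.* Both illustrations in Section 3.3 of Wermuth and Cox have reducible graphs, although both show indirect confounding. The second is the two-phase trial of Robins and Wasserman (1997). Its graph ceases to be reducible when the arrow from the past treatment to the final outcome is deleted. False maxima thus become possible under the very hypothesis that this treatment has no direct effect.

### 4.2 Trials with several phases

The open set in Theorem 1 has positive probability for every sample size of at least $d$, but this probability may be small. The following extension of Illustration 3 shows that several maxima can also be the typical outcome under a correct model.

There are treatments $T_1,\dots,T_k$ and outcomes $Y_1,\dots,Y_k$, now numbered in time order. The arrows are $Y_{m-1}\to T_m\to Y_m$, and all outcomes are joined by dashed lines. Thus

$$Y_m=\alpha_mT_m+\eta_m,\qquad m=1,\dots,k,$$

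with $\operatorname{cov}(\eta)$ unrestricted. Suppose that the true effects are $\alpha=0$, that $\operatorname{cov}(\eta)$ is any fixed positive definite matrix, and that treatments are allocated by

$$T_m=Y_{m-1}+\epsilon X_m,\qquad Y_0=0 .$$

The $X_m$ are standard Gaussian, independent of each other and of $\eta$.

**Theorem 2.** *In this trial, fix $k\ge2$ and a sample size $n\ge2k$. As $\epsilon\downarrow0$, with probability tending to one, the likelihood has at least $2^{k-1}$ nondegenerate local maxima, each higher than the likelihood at the true parameter.*

*Proof.* The treatment equations contribute separate least squares factors. In the remaining factor, maximize over $\operatorname{cov}(\eta)$. A unit triangular transformation of the residuals then leaves

$$L(\Gamma)=\log\det\Omega(\Gamma),\qquad \Gamma_{ml}=\epsilon\,\alpha_l\cdots\alpha_m\quad(l\le m),$$

to be minimized over $\alpha$. Here $\Gamma$ is lower triangular and $\Omega(\Gamma)$ is the sample covariance matrix of $Y-\Gamma X$.

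The sample covariance matrix $S$ of $(Y,X)$ has a density and does not depend on $\epsilon$. It suffices to prove the assertion for almost every $S$ and all sufficiently small $\epsilon$.

*Rescaling.* Fix one of the $2^{k-1}$ zero-one sequences $x_0,\dots,x_k$ with $x_0=0$ and $x_k=1$. Put

$$\alpha_m=\epsilon^{x_{m-1}-x_m}\,t_m/t_{m-1},\qquad t_0=1,\quad t_m\ne0 .$$

Then $\Gamma_{ml}=\epsilon^{1+x_{l-1}-x_m}\,t_m/t_{l-1}$, and no exponent is negative.

Let $\mathcal B$ be the graph on $\{0,\dots,k\}$ that joins $l-1$ to $m$ when $l\le m$, $x_{l-1}=0$ and $x_m=1$. It is connected. At $\epsilon=0$, the matrix $\Gamma$ has entries $t_m/t_{l-1}$ at the edges of $\mathcal B$ and zeros elsewhere. These matrices form a manifold $\mathcal V$ with coordinates $t$.

Since $L(\Gamma)\to\infty$ as $\|\Gamma\|\to\infty$, the function $L$ attains a minimum on $\bar{\mathcal V}$.

*For almost every $S$, all minimizers lie in $\mathcal V$.* Let $\Gamma^*\in\bar{\mathcal V}\setminus\mathcal V$, and let $\mathcal B^*$ be the spanning subgraph formed by its nonzero entries. Multiplying $t_0,\dots,t_k$ by nonzero constants acts linearly on the matrices and preserves $\mathcal V$.

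Approach $\Gamma^*$ by a sequence in $\mathcal V$. After rescalings that tend to the identity, the sequence agrees with $\Gamma^*$ on a spanning forest of $\mathcal B^*$. It then agrees on every edge inside a component, since those entries are products and ratios of forest entries. The differences from $\Gamma^*$ are nonzero and are supported on edges between components. Let $R$ be a limit point of the normalized differences.

Sign changes that are constant on components fix $\Gamma^*$, and the images of $R$ under them sum to zero. If $\Gamma^*$ is a minimizer, the gradient $E=\nabla L(\Gamma^*)$ has a nonnegative inner product with each image. Hence $E$ is orthogonal to $R$. It is also orthogonal to the orbit of $\Gamma^*$ under rescaling, and $R$ is not tangent to that orbit.

There is one orbit for each possible $\mathcal B^*$. It is parametrized by the rescalings that equal one at a chosen node of each component, and these carry $R$ along with $\Gamma^*$. The possible pairs $(\Gamma^*,E)$ therefore lie in finitely many manifolds of dimension $k^2-1$. Since

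$$E=2\Omega^{-1}(\Gamma^*S_{XX}-S_{YX}),\qquad \Omega=\Omega(\Gamma^*),$$

the matrix $S$ is a smooth function of $(\Gamma^*,E,\Omega,S_{XX})$. These have $k^2-1+k(k+1)$ free coordinates, one fewer than $S$. Such samples form a null set.

*Persistence.* Before maximization over the residual covariance matrix, the limiting criterion is

$$\log\det\Omega+\operatorname{tr}\{S\,(I,-\Gamma)^T\Omega^{-1}(I,-\Gamma)\}.$$

The matrix multiplying $S$ is an immersion in $(t,\Omega)$. The gradient of the criterion therefore has full rank as a function of $S$. By Sard's theorem, all stationary points are nondegenerate for almost every $S$.

A minimizer in $\mathcal V$ thus persists as a nondegenerate local minimum for small $\epsilon$. Different sequences $x$ give different orders of magnitude for $(\alpha_1,\dots,\alpha_k)$, so the $2^{k-1}$ points are distinct.

Finally, $0\in\bar{\mathcal V}\setminus\mathcal V$ is not a minimizer. Each of these points therefore has $L<L(0)$ for small $\epsilon$, and fits better than every parameter with $\alpha=0$. ∎

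## 5 Discussion

The closest earlier results concern particular graphs. Drton and Richardson (2004) established multimodality for two seemingly unrelated regressions, and Drton (2006) computed stationary points for further systems of this type. The survey of Drton (2018) discusses such examples. Zwiernik, Uhler and Richards (2017) found a region of concavity for linear covariance models. The new part of Theorem 1 is that false maxima occur for every acyclic graph without double edges that fails the test.

On the positive side, explicit fitting for nested regressions is classical; see Andersson and Perlman (1994). Equivalence of covariance graphs to directed graphs was studied by Pearl and Wermuth (1994) and used for fitting by Drton and Richardson (2008). Our deletion condition is a stepwise relative of the shielding of Markov blankets in Bhattacharya, Nabi and Shpitser (2022).

Three ideas in the proofs come from elsewhere. The construction (8) follows the one used by Drton, Fox, Käufl and Pouliot (2019) to determine minimal sample sizes. Steps 1 and 2 of Lemma 4 adapt the geometric principle that a surface whose distance functions have no extra local extrema must have circles as lines of curvature (Banchoff, 1970). The rescalings in Theorem 2 are of the kind used in polyhedral methods for polynomial equations (Huber and Sturmfels, 1995).

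The absence of direct confounding cannot be dropped from Theorem 1. Take $Y=\alpha X+\eta$, with $X$ and $\eta$ confounded and with two instruments $Z$. For fixed $\alpha$, this is a triangular system in $(Z,\,Y-\alpha X,\,X)$. The profile likelihood is a monotone function of a ratio of two positive definite quadratic forms in $(1,\alpha)$ (Anderson and Rubin, 1949), so all its local maxima are global. Yet the closure of the model is a singular hypersurface, not a triangular system.

In that example the global maximum is not unique when the two forms are proportional. Ties between global maxima are thus a different phenomenon from false maxima. We have not classified graphs with double edges. Nor have we shown that the loss in likelihood can be arbitrarily large when only (A) or (B) is present.

## References

Anderson, T.W. & Rubin, H. (1949). Estimation of the parameters of a single equation in a complete system of stochastic equations. *Ann. Math. Statist.* **20**, 46–63.

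Andersson, S.A. & Perlman, M.D. (1994). Normal linear models with lattice conditional independence restrictions. In *Multivariate Analysis and its Applications*, IMS Lecture Notes **24**, 97–110.

Banchoff, T.F. (1970). The spherical two-piece property and tight surfaces in spheres. *J. Differential Geom.* **4**, 193–205.

Bhattacharya, R., Nabi, R. & Shpitser, I. (2022). Semiparametric inference for causal effects in graphical models with hidden variables. *J. Mach. Learn. Res.* **23**.

Brito, C. & Pearl, J. (2002). A new identification condition for recursive models with correlated errors. *Structural Equation Modeling* **9**, 459–474.

Drton, M. (2006). Computing all roots of the likelihood equations of seemingly unrelated regressions. *J. Symbolic Comput.* **41**, 245–254.

Drton, M. (2018). Algebraic problems in structural equation modeling. In *The 50th Anniversary of Gröbner Bases*. Mathematical Society of Japan. arXiv:1612.05994.

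Drton, M., Eichler, M. & Richardson, T.S. (2009). Computing maximum likelihood estimates in recursive linear models with correlated errors. *J. Mach. Learn. Res.* **10**, 2329–2348.

Drton, M., Fox, C., Käufl, A. & Pouliot, G. (2019). The maximum likelihood threshold of a path diagram. *Ann. Statist.* **47**, 1536–1553.

Drton, M. & Richardson, T.S. (2004). Multimodality of the likelihood in the bivariate seemingly unrelated regressions model. *Biometrika* **91**, 383–392.

Drton, M. & Richardson, T.S. (2008). Graphical methods for efficient likelihood inference in Gaussian covariance models. *J. Mach. Learn. Res.* **9**, 893–914.

Huber, B. & Sturmfels, B. (1995). A polyhedral method for solving sparse polynomial systems. *Math. Comp.* **64**, 1541–1555.

Pearl, J. & Wermuth, N. (1994). When can association graphs admit a causal interpretation? In *Selecting Models from Data*, 205–214. New York: Springer.

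Robins, J. & Wasserman, L. (1997). Estimation of effects of sequential treatments by reparameterizing directed acyclic graphs. *Proc. 13th Conference on Uncertainty in Artificial Intelligence*, 409–420.

Wermuth, N. & Cox, D.R. On indirect confounding. Manuscript.

Wolk, E.S. (1965). A note on "The comparability graph of a tree". *Proc. Amer. Math. Soc.* **16**, 17–20.

Zwiernik, P., Uhler, C. & Richards, D. (2017). Maximum likelihood estimation for linear Gaussian covariance models. *J. R. Statist. Soc. B* **79**, 1269–1292.

## Appendix. Illustration of a false maximum at the least squares fit

Take the model of Section 4.2 with $k=2$. For $(Y_2,T_2,Y_1,T_1)$, let

$$S=\begin{pmatrix}1&0&0&.6\\0&1&.6&.6\\0&.6&1&0\\.6&.6&0&1\end{pmatrix},$$

which is positive definite. After the other parameters are fitted, the likelihood is a decreasing function of

$$f(\alpha_1,\alpha_2)=(1+\alpha_1^2)(1+\alpha_2^2)-.36\,(\alpha_1+\alpha_2-\alpha_1\alpha_2)^2 .$$

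Separate least squares regressions give $\alpha_1=\alpha_2=0$ and a residual correlation of zero. This point is stationary, and the quadratic part of $f$ there has eigenvalues $1$ and $.28$. It is thus a nondegenerate local maximum of the likelihood, at which the fit shows neither a treatment effect nor any confounding.

It is a false maximum, because $f(0,0)=1$ while $f(-1,-1)=.76$. At this better point both treatments have strong negative effects and the residual correlation is $.9$.
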